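# Instance-Optimal Variable Partitioning for Hybrid Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid coordinate descent (hybridCD) splits the variables into blocks, draws one candidate from each block and updates the best candidate. Its speed depends on the partition. The existing analysis identifies a good partition when the data columns follow a Gaussian mixture, and leaves the general choice as an unsolved combinatorial problem. We determine the worst-case error of hybridCD, within a factor of 16, for every data matrix, partition and number of iterations. We then give a polynomial-time partitioning algorithm. For every matrix with $d$ columns and every budget $k\ge 2\log_2(4d/k)$, it returns at most $k$ blocks whose worst-case error is within an absolute constant of the best non-adaptive way to draw $k$ candidates. For Gaussian mixtures we obtain the sharp rate. We also show that two blocks improve on the earlier Gaussian guarantee on arbitrary data, and we give an accelerated variant.

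## 1 INTRODUCTION

Many learning problems have so many features that even one full gradient is expensive. Coordinate descent (CD) avoids this cost by changing one variable at a time. Randomized CD (Nesterov, 2012) reads one partial derivative per iteration. Greedy coordinate descent (GCD) reads all $d$ of them and updates the largest, which can save up to a factor $d$ in the number of iterations (Nutini et al., 2015).

The hybridCD algorithm of Fang et al. (2021) lies between these extremes. It reads one random partial derivative from each of $k$ blocks and makes a greedy choice among them. Its known error bound is that of GCD divided by a ratio $\rho$ which depends on the partition. When the columns of an $n\times d$ data matrix follow a Gaussian mixture and the blocks are the mixture components, Fang et al. prove $\rho=\Omega(1/(n\max_b\log^2|B_b|))$. They also formulate the search for the best partition as a max-min problem, which they leave unsolved.

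In this work, we solve the partitioning problem up to constants, with no assumption on the data. We first replace $\rho$ by a larger quantity $\gamma_t$ and show that the worst-case error after $t$ iterations is of order exactly $1/(\gamma_t t)$ (Theorems 6.3 and 6.4). The gain over $\rho$ can be polynomial in $n$, even if $\rho$ is evaluated at its own best partition. Our main result, Theorem 6.7, shows that a convex program and a rounding step maximize $\gamma_t$ up to an absolute constant, once the number of blocks is at least logarithmic in $d$. We complement it with a cheaper two-block strategy, the sharp order of $\gamma_t$ for Gaussian mixtures, and an accelerated method that keeps the benefit of the greedy step.

## 2 RELATED WORK

### 2.1 GREEDY SELECTION AMONG RANDOM CANDIDATES

Fang et al. (2021) is the closest work, and the algorithm we analyze is theirs. Earlier attempts to make GCD cheaper use inner product search (Dhillon et al., 2011; Karimireddy et al., 2019). Greedy selection from a random sample also appears in Kaczmarz methods (De Loera et al., 2017), and Xie and Yang (2026) study batch-sampling CD for least squares. Lu and Mazumder (2020) analyze uniformly sampled coordinates or groups through the norm given by the expected largest sampled entry. We borrow this idea. Our concern is to obtain matching bounds for each matrix and to optimize the sampling rule.

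### 2.2 OPTIMAL SAMPLING AND EXPERIMENTAL DESIGN

For linear systems with one draw per iteration, sampling probabilities can be optimized by semidefinite programming (Dai et al., 2014; Gower and Richtárik, 2015). With one candidate and an infinite horizon, our design problem is the G-optimal design problem of Kiefer and Wolfowitz (1960). With several candidates, the progress is no longer a quadratic form in the gradient, and these results do not apply. Our reduction to marginal probabilities is a correlation-gap argument in the spirit of Agrawal et al. (2010). Our two-block strategy uses volumetric spanners (Hazan and Karnin, 2016) and adapts the determinant local search of Bhaskara et al. (2023).

### 2.3 ACCELERATED COORDINATE DESCENT

Accelerated randomized CD is well understood (Nesterov, 2012; Allen-Zhu et al., 2016). Lu et al. (2018) and Locatello et al. (2018) combine a greedy descent step with a random momentum step. Fang et al. (2021) carry this scheme over to hybridCD and recover the randomized rate. We use the same scheme, together with an argument from the analysis of relaxed greedy algorithms (Barron et al., 2008).

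## 3 PRELIMINARIES

We study the problem
$$\min_{x\in\mathbb R^d} f(x):=F(Ax),\tag{3.1}$$
where $A\in\mathbb R^{n\times d}$ has columns $a_1,\dots,a_d$ and rank $R$.

**Assumption 3.1.** The matrix is scaled so that $\max_j\|a_j\|_2=1$. The loss $F$ is convex with an $L$-Lipschitz gradient. The solution set $X^*$ of (3.1) is nonempty.

Let $f^*$ be the optimal value and let $\operatorname{dist}_1$ denote distance in the 1-norm. We set
$$D_0=\operatorname{dist}_1(x^{(0)},X^*),\qquad D=\sup\{\operatorname{dist}_1(x,X^*):f(x)\le f(x^{(0)})\}.$$
The largest coordinate smoothness constant $L_{\max}$ of $f$ is at most $L$, with equality for least squares. Hence
$$f\big(x-\tfrac1L\nabla_if(x)e_i\big)\le f(x)-\tfrac1{2L}\nabla_if(x)^2.\tag{3.2}$$
Fix $x^*\in X^*$ and put $r(x)=\nabla F(Ax)-\nabla F(Ax^*)$. Since $A^\top\nabla F(Ax^*)=0$, the standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) give
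$$\nabla f(x)=A^\top r(x),\qquad \tfrac1{2L}\|r(x)\|_2^2\le f(x)-f^*\le\tfrac L2\|A(x-x^*)\|_2^2.\tag{3.3}$$

For a partition $B=\{B_b\}_{b=1}^k$ of $[d]$, we write $B(i)$ for the block containing $i$.

> **Algorithm 1: hybridCD (Fang et al., 2021).** For $s=0,1,\dots$:
> 1. Draw $i_b$ uniformly from $B_b$, independently for $b=1,\dots,k$.
> 2. Choose $i\in\{i_1,\dots,i_k\}$ maximizing $|\nabla_if(x^{(s)})|$.
> 3. Set $x^{(s+1)}=x^{(s)}-\frac1L\nabla_if(x^{(s)})e_i$.

## 4 MOTIVATION

Let $\|g\|_{B,\infty}=\max_b\|g_{B_b}\|_2/\sqrt{|B_b|}$. Fang et al. (2021, Theorem 6.6) show that
$$\mathbb E f(x^{(t)})-f^*\le\frac{2L_{\max}D^2}{\rho(B)\,t},\qquad \rho(B):=\inf_{A^\top r\ne0}\frac{\|A^\top r\|_{B,\infty}^2}{\|A^\top r\|_\infty^2}.\tag{4.1}$$
We write the squared ratio, which is what their proofs use. They take the infimum over the gradients of $f$, and for least squares these are all the vectors $A^\top r$. For a Gaussian mixture partitioned into its components, their Theorem 6.7 gives
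$$\rho(B)=\Omega\Big(\frac1{n\max_b\log^2|B_b|}\Big).\tag{4.2}$$

This analysis loses in two places. The norm $\|\cdot\|_{B,\infty}$ credits only the best block, although the algorithm benefits from a good draw in any block. Moreover, $\rho$ ignores the length of $r$, although (3.3) bounds it. As a result, (4.2) does not improve when the clusters become tighter. This leads to our question: which quantity governs hybridCD on a given matrix, and can it be optimized efficiently over partitions?

## 5 PROPOSED METHOD

We leave Algorithm 1 unchanged and design its partition. Think of $w_i>0$ as the probability that variable $i$ is a candidate. For a horizon $t\in[1,\infty]$, define
$$\|v\|_{(w)}^2=\|v\|_1^2+\sum_{i=1}^d\frac{v_i^2}{w_i},\qquad \Phi_t(w)=\max_{j\in[d]}\min_{v\in\mathbb R^d}\Big\{\|v\|_{(w)}^2+t\|a_j-Av\|_2^2\Big\}.$$
For $t=\infty$, the last term stands for the constraint $Av=a_j$. Thus $\Phi_t(w)$ is small when every column is close to a short combination of frequently sampled columns.

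> **Algorithm 2: partitioning with a budget $k\le d$.**
> 1. Find $\hat w$ minimizing $\Phi_t$, within a factor 2, over $W_k=\{w\in[k/d,2]^d:\sum_iw_i\le2k\}$.
> 2. Give variable $i$ the level $\ell_i=\lfloor\log_2(8/\hat w_i)\rfloor$.
> 3. Cut each level $\ell$ into blocks of size $2^\ell$, with at most one smaller block. Return the resulting partition $\hat B$.

The second strategy needs no convex solver. Fix $\lambda\in[0,\frac12)$. For $S\subseteq[d]$, regard $M_S=\lambda\,\mathrm{Id}+A_SA_S^\top$ as an operator on the range of $A$, and let $\tau_j=a_j^\top M_S^{-1}a_j$.

> **Algorithm 3: partitioning into two blocks.**
> 1. If $\lambda>0$, start from $S=\emptyset$. If $\lambda=0$, start from $R$ columns, each chosen farthest from the span of the previous ones.
> 2. While possible, add an index $j\notin S$ with $\tau_j>2$, or remove an index $j\in S$ with $\tau_j<\frac12$.
> 3. Return $S$ and $B^\lambda=\{S,[d]\setminus S\}$, omitting the second block if it is empty.

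## 6 ANALYSIS

We first characterize the rate for a given partition and then optimize it. Proofs not given here are in §8.

### 6.1 CONVERGENCE

We will compare partitions with more general ways of drawing candidates.

**Definition 6.1.** A *$k$-rule* is a random set $I\subseteq[d]$ with $1\le|I|\le k$, whose law may depend on $A$ but not on $F$. For $t\in[1,\infty]$, let
$$\|g\|_I^2=\mathbb E\max_{i\in I}g_i^2,\qquad \gamma_t(I)=\inf_{A^\top r\ne0}\frac{\|A^\top r\|_I^2+\|r\|_2^2/t}{\|A^\top r\|_\infty^2}.$$
A partition $B$ defines the rule $\{i_1,\dots,i_k\}$, for which we write $\|g\|_B$ and $\gamma_t(B)$. The supremum of $\gamma_t(I)$ over all $k$-rules is denoted by $\gamma^*_{t,k}$.

An expected maximum is at least the maximum of the expectations. Therefore $\|g\|_B\ge\|g\|_{B,\infty}$, and
$$\gamma_t(B)\ge\gamma_\infty(B)\ge\rho(B).\tag{6.1}$$

**Lemma 6.2** (Expected descent). Algorithm 1 satisfies
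$$\mathbb E[f(x^{(s+1)})\mid x^{(s)}]\le f(x^{(s)})-\tfrac1{2L}\|\nabla f(x^{(s)})\|_B^2.$$

*Proof.* Apply (3.2) to the best candidate and take the expectation. ∎

**Theorem 6.3** (Upper bound). For every partition $B$ and integer $t\ge1$, Algorithm 1 satisfies
$$\mathbb E f(x^{(t)})-f^*\le\min\Big\{\frac4{\gamma_t(B)},\frac2{\gamma_\infty(B)}\Big\}\frac{LD^2}{t}.$$
Suppose also that $\|\nabla f(x)\|_\infty^2\ge2\mu_1(f(x)-f^*)$ for all $x$, as holds under $\mu_1$-strong convexity in the 1-norm. Then
$$\mathbb E f(x^{(t)})-f^*\le\big(1-\gamma_\infty(B)\mu_1/L\big)^t\big(f(x^{(0)})-f^*\big).$$

The bounds involving $\gamma_\infty$ use smoothness only through (3.2). With coordinate-wise step sizes they hold with $L_{\max}$ in place of $L$, so they contain (4.1). The bound involving $\gamma_t$ is tight for every matrix.

**Theorem 6.4** (Lower bound). Fix $A$, $x^{(0)}$, an integer $t\ge1$ and numbers $L,D>0$. Let $I_0,\dots,I_{t-1}$ be $k$-rules, possibly dependent on each other. Let $I$ be $I_s$ for an independent uniform index $s$. There is a loss satisfying Assumption 3.1, with these values of $L$ and $D$, such that
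$$\mathbb E f(x^{(t)})-f^*\ge\frac{LD^2}{4\gamma_t(I)\,t}$$
for every method that, at iteration $s$, takes a gradient step of size at most $1/L$ on one coordinate of $I_s$.

The worst-case error of hybridCD therefore lies between $\frac14$ and $4$ times $LD^2/(\gamma_t(B)t)$. The next example shows that (4.1) can miss the true rate by a polynomial factor, whichever partition is used in it.

**Proposition 6.5.** Let $n=p^2$ for an integer $p\ge2$, and let $k=p+1$. There is a matrix with $n$ rows for which some $k$-block partition has $\gamma_\infty(B)\ge1/(2\sqrt n)$, while every partition with at most $k$ blocks has $\rho(B)\le16\log^2(3k)/n$.

### 6.2 PARTITIONING STRATEGY

The key observation is that only the marginal probabilities of a rule matter. Up to a factor 2, no dependence between candidates improves on independent draws from blocks.

**Lemma 6.6.** Let $w\in(0,\infty)^d$ and $t\in[1,\infty]$.

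(a) If a rule $I$ has $\Pr(i\in I)\le w_i$ for all $i$, then $\gamma_t(I)\le2/\Phi_t(w)$.

(b) If $c\ge1$ and a partition $B$ has $|B(i)|\le c/w_i$ for all $i$, then $\gamma_t(B)\ge1/(c\,\Phi_t(w))$.

**Theorem 6.7** (Instance-optimal partition). Let $A$ be any matrix, $1\le k\le d$ and $t\in[1,\infty]$. Algorithm 2 uses $\operatorname{poly}(n,d,\log t)$ arithmetic operations, or $\operatorname{poly}(n,d)$ if $t=\infty$. Its output has at most $k/2+\log_2(4d/k)$ blocks and satisfies
$$\gamma_t(\hat B)\ge\gamma^*_{t,k}/32.$$
In particular, $\hat B$ has at most $k$ blocks if $k\ge2\log_2(4d/k)$. For integer $t$, hybridCD with $\hat B$ satisfies
$$\mathbb E f(x^{(t)})-f^*\le\frac{128\,LD^2}{\gamma^*_{t,k}\,t}$$
for every loss, while every method covered by Theorem 6.4 has expected error at least $LD^2/(4\gamma^*_{t,k}t)$ for some loss.

By (6.1), $\gamma^*_{t,k}$ is at least the maximum of $\rho(B)$ over $k$-block partitions. Thus we attain, up to a constant, the rate that an exact solution of the max-min problem of Fang et al. would certify. By Proposition 6.5, the optimal rate can be much better.

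**Remark 6.8.** For smaller $k$, the partition may need up to $\log_2(4d/k)$ extra blocks. Alternatively, one can draw $k$ independent candidates with probabilities proportional to $\hat w$. This rule has $\gamma_t\ge\gamma^*_{t,k}/8$ for every $k\ge1$, and Theorem 6.3 holds for it with the same proof.

Theorem 6.7 fixes the number of candidates per iteration, which is natural when they are evaluated in parallel. If we count the total number of partial derivatives instead, two blocks are enough.

**Theorem 6.9** (Two blocks). Algorithm 3 returns a set with $1\le|S|\le2R$. It uses $O(nRd\log(1/\lambda))$ operations if $\lambda>0$, and $O(nRd\log(2R))$ if $\lambda=0$.

(a) We have $\rho(B^0)\ge1/(4R)$, while every $k$-rule has $\gamma_\infty(I)\le k/R$.

(b) Let $0<\epsilon<1/32$. Suppose some method covered by Theorem 6.4 guarantees expected error at most $\epsilon LD^2$ for all losses, with $t$ iterations and $k$ candidates. Then hybridCD with $B^{16\epsilon}$ has expected error at most $128\epsilon LD^2$ after $4kt$ iterations.

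The first bound in (a) is an application of volumetric spanners. It removes both the Gaussian assumption and the logarithms from (4.2). We now return to the Gaussian model and its natural partition.

**Theorem 6.10** (Gaussian mixtures). There are absolute constants $c,C,C_0>0$ with the following property. Fix a partition $B$ into $k$ blocks with $|B_b|\ge C_0n$ and $d\le e^n$. For $j\in B_b$, let $\tilde a_j=m_b+\sigma\xi_j$, where the means $m_b$ are arbitrary and the $\xi_j$ are independent standard Gaussian vectors. Put $\nu=\max_j\|\tilde a_j\|_2$, $a_j=\tilde a_j/\nu$, $\delta=\sigma\sqrt n/\nu$ and
$$\beta_t=\frac{\log(ek)}n+\frac1{t\delta^2}.$$
With probability at least $1-2e^{-n}$, we have $\gamma_t(B)\ge c\min\{1,\beta_t\}$ for all $t\in[1,\infty]$. If $k\le n/2$, then with probability at least $0.9$ we have $\gamma_t(B)\le C\min\{1,\beta_t\}$ for all such $t$.

The proof of (4.2) also assumes $|B_b|\gg n$, and its probability bound needs $d<e^{n/4}$. When both of our estimates hold, the worst-case error is of order
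$$LD^2\Big(\frac1t+\min\Big\{\delta^2,\frac n{t\log(ek)}\Big\}\Big).$$
So hybridCD matches the rate of GCD for the first $\delta^{-2}$ iterations, which improves on (4.2) by a factor of order $n\max_b\log^2|B_b|$. In the long run, it is slower than GCD by a factor of order exactly $n/\log(ek)$.

### 6.3 ACCELERATION

We restrict the momentum step to a set $S$, at the cost of one more candidate.

> **Algorithm 4: accelerated hybridCD with a momentum set $S$.** Let $z^{(0)}=x^{(0)}$ and $\theta_0=1$, and define $\theta_s\in(0,1)$ by $(1-\theta_s)/\theta_s^2=1/\theta_{s-1}^2$. For $s=0,1,\dots$:
> 1. Set $y=(1-\theta_s)x^{(s)}+\theta_sz^{(s)}$.
> 2. Draw $i_1,\dots,i_k$ as in Algorithm 1, and draw $j$ uniformly from $S$.
> 3. Choose $i\in\{i_1,\dots,i_k,j\}$ maximizing $|\nabla_if(y)|$, and set $x^{(s+1)}=y-\frac1L\nabla_if(y)e_i$.
> 4. Set $z^{(s+1)}=z^{(s)}-\frac1{2|S|\theta_sL}\nabla_jf(y)e_j$.

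**Theorem 6.11.** Let $B$ be any partition and let $S$ be returned by Algorithm 3 with parameter $\lambda$. For every integer $t\ge1$, Algorithm 4 satisfies
$$\mathbb E f(x^{(t)})-f^*\le LD_0^2\min\Big\{\frac4{\gamma_t(B)\,t},\ \lambda+\frac{8|S|^2}{t^2}\Big\}.$$

The accelerated bound of Fang et al. is $2d^2L_{\max}\|x^{(0)}-x^*\|_2^2/(t+1)^2$, which does not depend on the partition. Our first term retains the gain from the partition, with $D_0$ in place of $D$. For $\lambda=0$, our second term gives $32R^2LD_0^2/t^2$. Since $D_0^2\le d\|x^{(0)}-x^*\|_2^2$, this is smaller than their bound whenever $d\gg R^2$.

**Remark 6.12.** Let $\kappa=LD^2/\epsilon\ge1$. Once the partition is built, the following numbers of partial derivatives suffice for expected error $\epsilon$:

- GCD: $O(d\kappa)$;
- hybridCD on a Gaussian mixture, by (4.2): $O(kn\kappa\max_b\log^2|B_b|)$;
- hybridCD with $B^0$, on any matrix: $O(R\kappa)$;
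- Algorithm 4 with $B^0$ and $\lambda=0$, on any matrix: $O(R\sqrt\kappa)$.

## 7 CONCLUSION

We characterized the worst-case error of hybridCD on each data matrix and showed that a near-optimal partition can be computed in polynomial time. Our optimality statements concern non-adaptive candidates and steps of size at most $1/L$. They are not lower bounds for all coordinate methods. The program in Algorithm 2 has about $d^2$ variables and may cost more than solving (3.1) once, although its output serves every loss on the same matrix. It remains open to solve this program in time nearly linear in $d$, to remove the extra blocks for small $k$, and to treat non-smooth regularizers. We have not evaluated the methods experimentally.

## 8 PROOFS

### Proof of Theorem 6.3

Write $h=f(x^{(s)})-f^*$, $g=\nabla f(x^{(s)})$ and $H_s=\mathbb Eh$. The objective never increases, so convexity gives $h\le D\|g\|_\infty$. We may assume $H_t>0$ and $D<\infty$. We use the following fact: if $H_{s+1}\le H_s-\alpha H_s^2$ for all $s<t$, then $1/H_{s+1}\ge1/H_s+\alpha$, and hence $H_t\le1/(\alpha t)$.

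By (3.3) and Definition 6.1,
$$\gamma_t(B)\,h^2/D^2\le\gamma_t(B)\|g\|_\infty^2\le\|g\|_B^2+2Lh/t.$$
Put $\eta=2LD^2/(\gamma_t(B)t)$. Lemma 6.2 and Jensen's inequality give
$$H_{s+1}\le H_s-\frac{H_s^2-\eta H_s}{\eta t}.$$
Suppose $H_t>2\eta$. Then $H_s>2\eta$ for all $s\le t$, so the fact applies with $\alpha=1/(2\eta t)$. It yields $H_t\le2\eta$, a contradiction. This proves the first bound.

We also have $\|g\|_B^2\ge\gamma_\infty(B)\|g\|_\infty^2$. The fact with $\alpha=\gamma_\infty(B)/(2LD^2)$ gives the second bound. If $\|g\|_\infty^2\ge2\mu_1h$, Lemma 6.2 gives $H_{s+1}\le(1-\gamma_\infty(B)\mu_1/L)H_s$. ∎

### Proof of Theorem 6.4

We use a Huber function, as Drori and Teboulle (2014) do for gradient descent.

Since $t$ is finite, the infimum defining $\gamma_t(I)$ is attained at some $r$. Scale it so that $g=A^\top r$ has $\|g\|_\infty=1$. Then $t\gamma_t(I)=t\|g\|_I^2+\|r\|_2^2$. Let $\alpha=LD/(2t\gamma_t(I))$ and define
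$$\varphi(u)=\max_{|b|\le\alpha}\Big\{bu-\frac{b^2\|r\|_2^2}{2L}\Big\},\qquad F(y)=\varphi\big(D+\langle r,y-Ax^{(0)}\rangle\big).$$
The function $\varphi$ is convex and even, vanishes at $0$, and is strictly increasing on $[0,\infty)$. Its derivative is bounded by $\alpha$ in absolute value and is $(L/\|r\|_2^2)$-Lipschitz. Hence $\nabla F$ is $L$-Lipschitz.

Put $u(x)=D+\langle g,x-x^{(0)}\rangle$, so that $f=\varphi\circ u$. Then $f^*=0$, $X^*=\{u=0\}$ and $\operatorname{dist}_1(x,X^*)=|u(x)|$. The initial level set is $\{|u|\le D\}$, so its radius is the prescribed $D$.

A step on coordinate $i$ lowers $u$ by at most $\alpha g_i^2/L$. Therefore
$$\mathbb Eu(x^{(t)})\ge D-\frac\alpha L\sum_{s<t}\mathbb E\max_{i\in I_s}g_i^2=D-\frac{\alpha t}L\|g\|_I^2.$$
Taking $b=\alpha$ in the definition of $\varphi$, we obtain
$$\mathbb Ef(x^{(t)})\ge\alpha D-\frac{\alpha^2}L\Big(t\|g\|_I^2+\tfrac12\|r\|_2^2\Big)\ge\alpha D-\frac{\alpha^2t\gamma_t(I)}L=\frac{LD^2}{4t\gamma_t(I)}.\qquad∎$$

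### Proof of Lemma 6.6

We need a standard duality formula.

**Lemma 8.1.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. For $t\in[1,\infty]$,
$$\max_j\min_v\big\{\|v\|^2+t\|a_j-Av\|_2^2\big\}=\sup_{A^\top r\ne0}\frac{\|A^\top r\|_\infty^2}{\|A^\top r\|_*^2+\|r\|_2^2/t}.$$

*Proof.* Let $t<\infty$, and give pairs $(v,e)$ the norm $(\|v\|^2+t\|e\|_2^2)^{1/2}$. The inner minimum is the squared quotient norm of $a_j$ under the surjection $(v,e)\mapsto Av+e$. The dual of a quotient norm is the dual norm composed with the adjoint map. Here it equals $(\|A^\top r\|_*^2+\|r\|_2^2/t)^{1/2}$. So the inner minimum is the supremum of $\langle a_j,r\rangle^2/(\|A^\top r\|_*^2+\|r\|_2^2/t)$, to which vectors with $A^\top r=0$ contribute nothing. Now maximize over $j$. For $t=\infty$, use the map $v\mapsto Av$ onto the range of $A$. ∎

Let $\|\cdot\|_{(w),*}$ be the dual of $\|\cdot\|_{(w)}$, and fix $g\in\mathbb R^d$.

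(a) Let $q_i$ be the probability that $i$ maximizes $|g_i|$ over $I$, with ties broken by index. Then $q_i\le w_i$, $\sum_iq_i=1$ and $\sum_iq_ig_i^2=\|g\|_I^2$. The vector with entries $v_i=q_ig_i$ satisfies
$$\langle g,v\rangle=\|g\|_I^2,\qquad\|v\|_1^2\le\|g\|_I^2,\qquad\sum_iv_i^2/w_i\le\|g\|_I^2.$$
Hence $\|g\|_{(w),*}^2\ge\frac12\|g\|_I^2$. Lemma 8.1 gives $\Phi_t(w)\le2/\gamma_t(I)$.

(b) For any $v$, let $Z=\sum_b|B_b|\,|v_{i_b}|$. Then $\mathbb EZ=\|v\|_1$. By independence,
$$\operatorname{Var}Z\le\sum_i|B(i)|v_i^2\le c\sum_iv_i^2/w_i.$$
Thus $\mathbb EZ^2\le c\|v\|_{(w)}^2$, and Cauchy–Schwarz gives
$$\langle g,v\rangle=\mathbb E\sum_b|B_b|v_{i_b}g_{i_b}\le\mathbb E\big[Z\max_b|g_{i_b}|\big]\le\sqrt c\,\|v\|_{(w)}\|g\|_B.$$
Hence $\|g\|_{(w),*}^2\le c\|g\|_B^2$. Lemma 8.1 gives $\Phi_t(w)\ge1/(c\gamma_t(B))$. ∎

### Proof of Theorem 6.7 and Remark 6.8

*Number of blocks.* The levels are integers between $2$ and $\log_2(8d/k)$, so there are at most $\log_2(4d/k)$ of them. Since $2^{-\ell_i}<\hat w_i/4$, the number of full blocks is at most $\sum_i2^{-\ell_i}\le k/2$. Each level adds at most one more block.

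*Quality.* For a $k$-rule $I$, the vector $w_i=\Pr(i\in I)+k/d$ lies in $W_k$. Also $|\hat B(i)|\le2^{\ell_i}\le8/\hat w_i$. The two parts of Lemma 6.6 give
$$\frac1{\gamma_t(\hat B)}\le8\Phi_t(\hat w)\le16\Phi_t(w)\le\frac{32}{\gamma_t(I)}.$$
The error bounds now follow from Theorems 6.3 and 6.4.

*Running time.* Step 1 minimizes $\max_j\{\|v_j\|_{(w)}^2+t\|a_j-Av_j\|_2^2\}$ over $w\in W_k$ and $v_1,\dots,v_d$. This function is jointly convex, because $v^2/w$ is convex for $w>0$.

The choice $v_j=e_j$ has value at most $1+d$, so we may impose $\|v_j\|_1\le\sqrt{1+d}$. A column of norm one shows that the value is at least $\min_{u\ge0}\{u^2+(1-u)_+^2\}=\frac12$. Additive accuracy $\frac12$ therefore gives a factor 2.

The domain has diameter $\operatorname{poly}(d)$. It contains a ball of radius $1/\operatorname{poly}(d)$ around the point $w_i=3k/(2d)$, $v_j=e_j$. On the domain, the objective is at most $t\operatorname{poly}(d)$ and has explicit subgradients. The ellipsoid method thus has the stated complexity. For $t=\infty$, we run it inside the affine space $\{Av_j=a_j\text{ for all }j\}$, where the objective is at most $\operatorname{poly}(d)$.

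*Independent draws.* Draw $i_1,\dots,i_k$ independently from $\pi=\hat w/\|\hat w\|_1$, and note that $k\pi_i\ge\hat w_i/2$. The proof of Lemma 6.6(b) applies with $1/(k\pi_{i_b})$ in place of $|B_b|$, and with $c=2$. The constant 32 becomes 8. ∎

### Proof of Proposition 6.5

Take as columns the $n$ standard basis vectors and all vectors with exactly $p$ nonzero entries, each equal to $\pm p^{-1/2}$. Put the basis vectors into $p$ blocks of size $p$, and all other columns into one block. Let $w_i=1/|B(i)|$. Expanding each column in the standard basis gives $\Phi_\infty(w)\le\max_j(\|a_j\|_1^2+p)=2p$. Lemma 6.6(b) proves the first claim.

Now fix any partition with at most $k$ blocks. The matrices $\Sigma_b=|B_b|^{-1}\sum_{j\in B_b}a_ja_j^\top$ have trace one, and $\|A^\top r\|_{B,\infty}^2=\max_br^\top\Sigma_br$. At least $n/2$ indices $i\in[n]$ satisfy $\sum_b\Sigma_b(i,i)\le2k/n\le4/p$. Let $T$ be a uniform $p$-subset of these indices, and let $Y_b=\sum_{i\in T}\Sigma_b(i,i)$.

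The variable $pY_b/4$ is a sum of terms in $[0,1]$ and has mean at most $\frac12$. Its exponential moment is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{pY_b/4}\le e^{(e-1)/2}<3$. Summing over $b$, we can fix $T$ with $Y_b\le4\log(3k)/p$ for all $b$.

Let $\varepsilon$ have independent random signs on $T$ and zeros elsewhere. Sub-Gaussianity gives $\mathbb E\exp(\langle\varepsilon,u\rangle^2/4)\le\sqrt2$ for unit $u$. Diagonalizing the $T\times T$ submatrix of $\Sigma_b$ and using Jensen's inequality, we get $\mathbb E\exp(\varepsilon^\top\Sigma_b\varepsilon/(4Y_b))\le\sqrt2$ whenever $Y_b>0$. So some $\varepsilon$ satisfies $\varepsilon^\top\Sigma_b\varepsilon\le4Y_b\log(3k)$ for all $b$.

The vector $r=\varepsilon/\sqrt p$ is a column. Thus $\|A^\top r\|_\infty=1$, while $\|A^\top r\|_{B,\infty}^2\le16\log^2(3k)/n$. ∎

### Proof of Theorem 6.9

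*Termination.* Let $P(S)=2^{-|S|}\det M_S$. An addition multiplies $P$ by $(1+\tau_j)/2>\frac32$, and a removal multiplies it by $2(1-\tau_j)>1$. In particular, $M_S$ stays invertible. By the Cauchy–Binet formula,
$$\det M_S=\sum_{T\subseteq S,\ |T|\le R}\lambda^{R-|T|}\det(A_T^\top A_T).$$
There are at most $2^{|S|}$ terms, so $P(S)$ is at most the largest one.

If $\lambda>0$, then $P$ starts at $\lambda^R$ and never exceeds 1. If $\lambda=0$, let $S_0$ be the initial set and $h_1,\dots,h_R$ the successive distances in step 1. In the corresponding Gram–Schmidt basis, the $l$-th coordinate of every column is at most $h_l$ in absolute value. For $|T|=R$, Hadamard's inequality applied to the rows gives
$$\det(A_T^\top A_T)\le R^R\prod_lh_l^2=(2R)^RP(S_0).$$
The number of additions is therefore $O(R\log(1/\lambda))$ or $O(R\log(2R))$, and removals exceed additions by at most $R$. Gram–Schmidt costs $O(nRd)$. Each later step updates all scores in $O(Rd)$ operations by the Sherman–Morrison formula.

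*The output.* At termination, $\tau_j\le2$ for all $j$, and $\tau_j\ge\frac12$ on $S$. Since $\sum_{j\in S}\tau_j\le R$, we have $|S|\le2R$. The set is nonempty, by invertibility if $\lambda=0$, and because a unit column would otherwise have score $1/\lambda>2$ if $\lambda>0$. Cauchy–Schwarz in the inner product of $M_S$ gives, for every $r$,
$$\|A^\top r\|_\infty^2\le2\lambda\|r\|_2^2+2\|A_S^\top r\|_2^2\le2\lambda\|r\|_2^2+2|S|\,\|A^\top r\|_{B^\lambda,\infty}^2.\tag{8.1}$$

(a) The bound on $\rho(B^0)$ follows from (8.1). Let $I$ be a $k$-rule with $\gamma=\gamma_\infty(I)>0$. Put $w_i=\Pr(i\in I)$ and $\Sigma=\sum_iw_ia_ia_i^\top$. Since $\|A^\top r\|_I^2\le r^\top\Sigma r$, we have $\gamma a_ja_j^\top\preceq\Sigma$ for all $j$. Thus $\Sigma$ has rank $R$ and $a_j^\top\Sigma^+a_j\le1/\gamma$. It follows that $R=\sum_jw_ja_j^\top\Sigma^+a_j\le k/\gamma$.

(b) Let $\lambda=16\epsilon$. By Theorem 6.4, some $k$-rule $I$ has $1/(t\gamma_t(I))\le\lambda/4$. Let $w$ be its vector of marginals, and put $r_j=M_S^{-1}a_j$ for $j\in S$. Then
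$$\tau_j^2\le\|A^\top r_j\|_\infty^2\le\frac\lambda4\Big(\|r_j\|_2^2+t\sum_iw_i\langle a_i,r_j\rangle^2\Big).$$
We have $\lambda\|r_j\|_2^2\le\tau_j$. Since $A_SA_S^\top\preceq M_S$, we also have $\sum_{j\in S}\langle a_i,r_j\rangle^2\le\tau_i\le2$. Summing over $j\in S$ gives
$$\frac{|S|}8\le\sum_{j\in S}\tau_j\Big(\tau_j-\frac14\Big)\le\frac{\lambda kt}2.$$
So $|S|\le\lambda t'$ for $t'=4kt$. By (8.1), $1/(t'\gamma_{t'}(B^\lambda))\le2\lambda$. Theorem 6.3 bounds the error by $8\lambda LD^2$. ∎

### Proof of Theorem 6.10

*Lower bound.* Gaussian concentration gives $\Pr(\|\xi_j\|_2>3\sqrt n)\le e^{-2n}$. So with probability at least $1-e^{-n}$, every column $a_j$ lies within $6\delta$ of the average $\bar a_b$ of its block. Since $|\langle\bar a_b,r\rangle|\le\|A^\top r\|_B$, this implies
$$\|A^\top r\|_\infty\le\|A^\top r\|_B+6\delta\|r\|_2\quad\text{for all }r.\tag{8.2}$$

Define $\omega$ by $\Pr(|N(0,1)|\ge\omega)=1/(2\sqrt k)$, so that $\omega^2=\Omega(\log(ek))$. Let $w_j=1/|B(j)|$. For unit $r$, put
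$$\Lambda(r)=\sum_jw_j\mathbf 1\{|\langle\tilde a_j,r\rangle|\ge\sigma\omega\}.$$
Shifting a centered Gaussian can only increase its two-sided tail, so $\mathbb E\Lambda(r)\ge\sqrt k/2$. Also $\|w\|_2^2\le k/(C_0n)$.

We use the weighted VC inequality. For independent points $X_j$ and a class $\mathcal C$ of VC dimension $V$,
$$\mathbb E\sup_{E\in\mathcal C}\Big|\sum_jw_j\big(\mathbf 1_E(X_j)-\Pr(X_j\in E)\big)\Big|=O(\sqrt V\|w\|_2).$$
This follows from symmetrization, Dudley's inequality and the VC covering bound (Vershynin, 2018, §8.3), applied to the measure with masses $w_j^2/\|w\|_2^2$.

Our sets are unions of two half-spaces, so $V=O(n)$. For a large enough $C_0\ge32$, we get $\mathbb E\sup_r|\Lambda(r)-\mathbb E\Lambda(r)|\le\sqrt k/8$. Changing $\xi_j$ moves this supremum by at most $w_j$. By McDiarmid's inequality, it exceeds $\sqrt k/4$ with probability at most $e^{-C_0n/32}\le e^{-n}$.

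Outside this event, $\Lambda(r)\ge\frac14$ for all unit $r$. The blocks are sampled independently, so some candidate $j$ has $|\langle\tilde a_j,r\rangle|\ge\sigma\omega$ with probability at least $1-e^{-1/4}$. Hence, for an absolute constant $c_1\in(0,1]$,
$$\|A^\top r\|_B^2\ge c_1\delta^2\frac{\log(ek)}n\|r\|_2^2\quad\text{for all }r.$$
The quantity $G=\|A^\top r\|_B^2+\|r\|_2^2/t$ is therefore at least $c_1\beta_t\delta^2\|r\|_2^2$. By (8.2), $\|A^\top r\|_\infty^2\le2G+72G/(c_1\beta_t)$, which proves the lower bound.

*Upper bound.* Let $\Pi$ be the projection onto the orthogonal complement of the means. Its rank is at least $n/2$. Take $r=\Pi\xi_1/\|\Pi\xi_1\|_2$ and $g_j=\langle\tilde a_j,r\rangle$. With probability at least $0.95$, we have $g_1^2=\sigma^2\|\Pi\xi_1\|_2^2=\Omega(\sigma^2n)$.

Given $\xi_1$, the other $g_j$ are independent $N(0,\sigma^2)$ variables. We have $\|g\|_B^2\le g_1^2/(C_0n)+Y$, where $Y$ is the expectation, over the candidates, of the largest $g_j^2$ among candidates $j\ne1$. Since $\mathbb EY=O(\sigma^2\log(ek))$, Markov's inequality gives $Y=O(\sigma^2\log(ek))$ with probability at least $0.95$. On both events,
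$$\gamma_t(B)\le\frac{\|g\|_B^2+\nu^2/t}{g_1^2}=O(\beta_t).$$
Finally, taking $r$ to be a column of norm one shows that $\gamma_t(B)\le2$. ∎

### Proof of Theorem 6.11

Let $N=|S|$, and let $\|\cdot\|_{B,*}$ be the dual of $\|\cdot\|_B$. Fix $u=x^{(0)}+v+v'$, where $v$ is arbitrary and $v'$ is supported on $S$. Then $\zeta_s=z^{(s)}-x^{(0)}-v'$ is supported on $S$.

Consider iteration $s$. Write $\theta=\theta_s$ and $g=\nabla f(y)$, and let $\mathbb E_s$ be the expectation over the draws of this iteration. By (3.2) and convexity,
$$\mathbb E_sf(x^{(s+1)})\le f(y)-\frac{\|g\|_B^2}{4L}-\frac{\|g_S\|_2^2}{4NL},$$
$$f(y)\le(1-\theta)f(x^{(s)})+\theta f(u)+\theta\langle g,\zeta_s-v\rangle.$$
Young's inequality and an expansion of $\|\zeta_{s+1}\|_2^2$ give
$$-\theta\langle g,v\rangle\le\frac{\|g\|_B^2}{4L}+L\theta^2\|v\|_{B,*}^2,$$
$$\theta\langle g,\zeta_s\rangle=\frac{\|g_S\|_2^2}{4NL}+LN^2\theta^2\big(\|\zeta_s\|_2^2-\mathbb E_s\|\zeta_{s+1}\|_2^2\big).$$
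Combining these four relations, we obtain
$$\frac{\mathbb E_sf(x^{(s+1)})-f(u)}{\theta^2}+LN^2\mathbb E_s\|\zeta_{s+1}\|_2^2\le\frac{1-\theta}{\theta^2}\big(f(x^{(s)})-f(u)\big)+LN^2\|\zeta_s\|_2^2+L\|v\|_{B,*}^2.$$
This telescopes. Choose $x^*\in X^*$ so that $\Delta=x^*-x^{(0)}$ has $\|\Delta\|_1=D_0$. Using $\theta_0=1$, $\theta_{t-1}\le2/t$ and (3.3), we get
$$\mathbb Ef(x^{(t)})-f^*\le\frac L2\|A(\Delta-v-v')\|_2^2+\frac{4L}t\|v\|_{B,*}^2+\frac{4LN^2}{t^2}\|v'\|_2^2.\tag{8.3}$$

For the first bound, apply Lemma 8.1 to the norm $\|\cdot\|_{B,*}$. It provides vectors $v_j$ with $\|v_j\|_{B,*}^2+t\|a_j-Av_j\|_2^2\le1/\gamma_t(B)$. Take $v=\sum_j\Delta_jv_j$ and $v'=0$. The triangle inequality gives
$$\|v\|_{B,*}^2+t\|A(\Delta-v)\|_2^2\le D_0^2/\gamma_t(B).$$
So the right side of (8.3) is at most $4LD_0^2/(\gamma_t(B)t)$.

For the second bound, let $q=M_S^{-1}A\Delta$. Take $v=0$ and $v'_S=A_S^\top q$, so that $A(\Delta-v')=\lambda q$. Since every $\tau_j\le2$,
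$$\|v'\|_2^2+\lambda\|q\|_2^2=(A\Delta)^\top M_S^{-1}A\Delta\le2D_0^2.$$
So the right side of (8.3) is at most $LD_0^2(\lambda+8N^2/t^2)$. ∎
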